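# Optimal Error Bounds for Reconstruction from Imperfectly Ordered Samples, with Application to 2D Unknown View Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth signal can be recovered from samples at unknown random locations, given the distribution of the locations and an approximate ordering of the samples. Shah, Shah, Gurumoorthy and Rajwade bounded the error when all but a fraction $\eta$ of the $N$ samples are listed within $\delta N$ places of their true rank. They applied this to 2D unknown view tomography (UVT). For images of Sobolev smoothness $\alpha$, their bound decays no faster than $(\log N)^{-2\alpha}$, and its proof treats the ordering as independent of the noise.

In this work, we allow the ordering to depend arbitrarily on the noise, and we constrain the displacements only in mean square. For uniformly distributed angles and Gaussian noise whose level $\sigma$ is bounded away from zero, we prove that the minimax squared error is, up to constant factors,

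$$\min\Big\{1,\ \Big(\frac{\sigma^2}{N}+\sigma^2\delta^2\Big)^{\frac{2\alpha}{2\alpha+3}}+(\sigma\eta)^{\frac{2\alpha}{\alpha+1}}\Big\}.$$

The upper bound holds for every known angle density that is bounded below. For the original noise-independent orderings, we reduce the ordering terms further, to $\delta^{2\min(\alpha,2)}+\eta^{2\min(\alpha,1)}$. This is optimal up to logarithms for $\alpha\le2$. We also obtain the minimax rate for 1D quasi-bandlimited signals under noise-dependent orderings.

## 1. Introduction

Classical sampling theory recovers a signal from its values at known points. In mobile sensing and in electron microscopy, the values are recorded but the points are not. Kumar [1] showed that a bandlimited signal can still be recovered if the points are uniformly distributed and their order is known. Shah et al. [2] extended this to quasi-bandlimited (QBL) signals, general sampling densities and imperfect orderings. They then derived an error bound for UVT, where the unknown points are projection angles.

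That analysis does not show how much accuracy is really lost to ordering errors. It also does not cover orderings computed from the same noisy data that are used for reconstruction. The aims of this paper are: (*i*) to improve both theorems of [2] in their own setting, replacing the logarithmic rate for UVT by a polynomial one; (*ii*) to remove the independence between ordering and noise; and (*iii*) to prove lower bounds that hold for every estimator. To our knowledge, these are the first matching upper and lower bounds on the cost of ordering errors in either problem.

## 2. Related Work and Preliminaries

This section recalls the known bounds and the facts about the Radon transform that we need, and then outlines our approach.

### 2.1 Signal Reconstruction from Samples at Unknown Locations

For bandwidth $b$ and an exact ordering, the squared error in [1] is $O(b^3/N)$. Suppose instead that at most $N_{\bar\delta}$ samples are displaced by more than $\bar\delta$ places, where $\bar\delta,N_{\bar\delta}\in\{0,\dots,N\}$. Throughout, we write

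$$\delta:=\bar\delta/N,\qquad \eta:=N_{\bar\delta}/N .$$

For QBL signals and noise variance $\sigma^2$, Theorem 1 of [2] bounds the mean squared error by a constant times

$$\mathsf B:=\frac{\sigma^2\log N+\log^3N}{N}+\delta^2\log^3N+\eta\log N. \tag{1}$$

The proof treats the reordered noise values as independent. This is justified when the ordering does not depend on the noise.

### 2.2 Classical Tomographic Reconstruction

Let $e_\theta=(\cos\theta,\sin\theta)$, and let $R_g(\rho,\theta)$ be the integral of $g$ over the line $x\cdot e_\theta=\rho$. By the Fourier slice theorem, the Fourier transform of $R_g(\cdot,\theta)$ at $\nu$ equals $\mathcal Fg(\nu e_\theta)$. With known angles, the classical minimax rate at smoothness $\alpha$ is $N^{-2\alpha/(2\alpha+3)}$ [3].

We use two published results. Here $\mathbb D$ is the unit disc, and $U_n$ is the Chebyshev polynomial of the second kind.

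**(F1)** (Logan and Shepp [4].) The polynomial $U_{n-1}(x\cdot e_\theta)$ is orthogonal in $L^2(\mathbb D)$ to all polynomials of lower degree, and

$$\int_{\mathbb D}U_{n-1}(x\cdot e_\theta)\,U_{n-1}(x\cdot e_\phi)\,dx=\frac\pi n\,U_{n-1}(\cos(\theta-\phi)).$$

**(F2)** (Helgason–Ludwig range theorem [5, Thm. II.4.2].) Let $S(\rho,\theta)$ be smooth, vanish for $|\rho|\ge r$, and satisfy $S(-\rho,\theta+\pi)=S(\rho,\theta)$. Suppose that for each $k\ge0$, $\int\rho^kS(\rho,\theta)\,d\rho$ is a homogeneous polynomial of degree $k$ in $e_\theta$. Then $S=R_g$ for a smooth $g$ that vanishes for $|x|\ge r$.

Fact (F1) gives the singular value decomposition of the Radon transform. Its use in minimax estimation goes back to Johnstone and Silverman [6].

### 2.3 Tomographic Reconstruction from Unknown Angles of Projection

Basu and Bresler [7] studied uniqueness in 2D UVT. Coifman et al. [8] ordered the projections with a graph Laplacian and assigned angles by rank. Zehni and Zhao [9] proved consistency of a distribution-matching method in the limit of infinitely many projections.

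For an image supported in a disc of radius $r_0$, Theorem 2 of [2] gives the finite-sample bound

$$O\big(\nu_0\,\mathsf B+\nu_0^{-2\alpha}\|g\|_\alpha^2\big),\qquad\text{provided } N>e^{2\pi\nu_0r_0}. \tag{2}$$

The proviso limits the cutoff frequency $\nu_0$ to $O(\log N)$. Hence (2) is at best of order $(\log N)^{-2\alpha}$, even with a perfect ordering. Subsequent work gives algorithms for unknown angle distributions [10] and unknown shifts [11].

Aligning observations by means of their own noise can create spurious structure. This "Einstein from noise" effect is analyzed for template alignment in [12]. Our lower bounds exhibit a related effect that no estimator can undo.

### 2.4 Overview of Approach in this Paper

As in [1, 2], we assign the $i$th listed sample to the $i/N$ quantile of the sampling distribution. The improvements have four sources.

1. The displacements of a permutation cancel to first order. For noise-independent orderings, this turns $\delta^2$ into $\delta^4$.
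2. A clipped fitting criterion is stable simultaneously over all admissible permutations. This handles noise-dependent orderings.
3. The Chebyshev coefficients of a projection are exactly bandlimited in the angle, unlike the Fourier rings used in [2]. This removes the proviso in (2).
4. The signals $b(2t)$ and $b(4t)$ have the same distribution of values. A small reordering can therefore turn samples of one into samples of the other, which yields lower bounds.

## 3. Signal Reconstruction in 1D from Samples at Unknown Locations

We write $\|\cdot\|$ for the $L^2$ norm, $a\wedge b=\min(a,b)$ and $L(x)=\log(e+1/x)$. Expressions such as $x^2L(x)$ are $0$ at $x=0$. We take $N\ge3$. Constants in $\lesssim,\gtrsim,\asymp$, and those named $c$ or $C$, depend only on the signal or image class, on $\zeta$ below, and on a fixed $\sigma_0>0$ wherever $\sigma\ge\sigma_0$ is assumed.

### 3.1 Quasi-bandlimited Signals

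Fix $k_1\in\mathbb N$ and $\gamma,d>0$. Following [2], let $\mathcal Q$ be the class of real 1-periodic signals with $|g|<1$ whose Fourier coefficients obey $|a_k|\le de^{-\gamma|k|}$ for $|k|\ge k_1$.

The locations $t_1<\dots<t_N$ are the sorted values of $N$ independent draws from a known density $f\ge\zeta>0$ on $[0,1]$, with distribution function $F$. We put $x_i=F^{-1}(i/N)$. No smoothness or upper bound is assumed for $f$.

### 3.2 Model for Errors in Sample Ordering

A permutation $h$ of $\{1,\dots,N\}$ is **good** [2] if $|h(i)-i|\le\bar\delta$ outside an exceptional set $\mathcal X$ of at most $N_{\bar\delta}$ indices. We call it **good in mean square** if, for some such set,

$$\frac1N\sum_{i\notin\mathcal X}|h(i)-i|^2\le\bar\delta^2 .$$

Every good permutation is good in mean square.

### 3.3 Model for Noise in Samples

Let $Z_i=g(t_i)+\xi_i$, where the $\xi_i$ are independent of each other and of the locations. We observe $Y_i=Z_{h(i)}$ for $i=1,\dots,N$. The permutation $h$ is unknown and may be random. The class parameters and $\sigma,\bar\delta,N_{\bar\delta}$ are known.

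**(P1)** *The $\xi_i$ are centered with variance at most $\sigma^2$. The ordering $h$ is good, and $(t_1,\dots,t_N,h)$ is independent of the noise. Reconstruct $g\in\mathcal Q$.*

**(P2)** *The $\xi_i$ are $\mathcal N(0,\sigma^2)$. The ordering $h$ is good in mean square, and may depend arbitrarily on the signal, the locations and the noise. Reconstruct $g\in\mathcal Q$.*

Problem (P1) is the setting of (1). The *minimax risk* of a problem is $\inf_{\hat g}\sup\mathbb E\|\hat g-g\|^2$. The supremum runs over the signals in the class and all admissible rules for generating $h$.

### 3.4 1D Signal Reconstruction with Ordering Errors

Let $\mathcal T_K^p$ be the space of $\mathbb R^p$-valued 1-periodic trigonometric polynomials of degree at most $K$. Put $\|P\|_N^2=N^{-1}\sum_i|P(x_i)|^2$. Both lemmas below assume $1\le K\le\zeta N/(4\pi)$. All proofs are in the supplemental material.

**Lemma 1.** *Let a periodic $C^1$ signal $w$ be sampled as in (P1). Let $\hat w$ minimize $\sum_i(Y_i-V(x_i))^2$ over $V\in\mathcal T_K^1$. Then for every $P\in\mathcal T_K^1$,*

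$$\mathbb E\|\hat w-w\|^2\lesssim\frac{\sigma^2K}N+\|w'\|^2\Big(\frac1N+K^2\delta^4+\eta^2\Big)+K\eta^2\|w\|_\infty^2+\|w-P\|_\infty^2 .$$

For (P2) we allow vector-valued signals, since tomography will require them. For $z,v\in\mathbb R^p$, let $\psi(z,v)$ be $\langle z,v\rangle$ clipped to the interval $[-\sigma|v|,\sigma|v|]$. Define

$$T(V,D)=\frac1N\sum_{i=1}^N\psi\big(Y_i-V(x_i),\,D(x_i)\big),\qquad V,D\in\mathcal T_K^p. \tag{3}$$

Let $\hat W$ be a measurable choice of $V$ that minimizes $\sup_{\|D\|_N\le1}T(V,D)$ to within $\sigma/N$.

**Lemma 2.** *Let $Y_i=W(t_{h(i)})+\xi_{h(i)}$, where $W:[0,1]\to\mathbb R^p$ is $C^1$. Let the $\xi_i$ be independent centered Gaussian vectors with covariance at most $\sigma^2I$, where $\sigma>0$. Let $h$ be any random permutation that is good in mean square. Then for every $P\in\mathcal T_K^p$,*

$$\Big(\mathbb E\Big[\|\hat W-P\|\wedge\frac\sigma{\sqrt K}\Big]^4\Big)^{1/4}\lesssim\sigma\Big(\sqrt{\frac{pK}N}+K\delta+\sqrt K\eta\Big)+\|W'\|_\infty\Big(\delta+\frac1{\sqrt N}\Big)+\|W-P\|_\infty .$$

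**Theorem 1.** *(a) In (P1), for every $\sigma\ge0$, there is a linear estimator with*

$$\mathbb E\|\hat g-g\|^2\lesssim\frac{1+\sigma^2\log N}{N}+\delta^4L(\delta)^2+\eta^2L(\eta).$$

*(b) In (P2), for $\sigma\ge\sigma_0$, there is an estimator with*

$$\mathbb E\|\hat g-g\|^2\lesssim r_1:=1\wedge\Big[\frac{\sigma^2}NL\Big(\frac\sigma{\sqrt N}\Big)+\sigma^2\delta^2L(\sigma\delta)^2+\sigma^2\eta^2L(\sigma\eta)\Big].$$

*For uniform $f$, the minimax risk of (P2) is $\asymp r_1$.*

**Remarks:**

(*i*) **Comparison with (1).** Part (a) has the hypotheses of [2, Thm. 1], and doubles the exponents of both $\delta$ and $\eta$. Table 1 summarizes the bounds.

(*ii*) **Statistical consistency.** At fixed $\sigma$, it is enough that $\bar\delta=o(N)$ and $N_{\bar\delta}=o(N)$.

(*iii*) **Sharpness of (a).** Lemma 5(iii) shows that the term $\eta^2$ is necessary up to logarithms. We do not claim this for $\delta^4$.

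| Property | [2, Thm. 1] | Theorem 1(a) | Theorem 1(b) |
|---|---|---|---|
| Ordering | good | good | good in mean square |
| Ordering may depend on noise | no | no | yes |
| Noise | finite variance | finite variance | Gaussian |
| Sampling term | $N^{-1}\log^3N$ | $N^{-1}\log N$ | $N^{-1}\log N$ |
| Small displacements | $\delta^2\log^3N$ | $\delta^4L(\delta)^2$ | $\delta^2L(\delta)^2$ |
| Exceptional samples | $\eta\log N$ | $\eta^2L(\eta)$ | $\eta^2L(\eta)$ |

*Table 1: Assumptions and error terms at a fixed noise level. The last column is minimax optimal.*

### 3.5 Comparison with Robust Regression

Criterion (3) combines Huber's clipping [13] with the worst-direction principle behind depth estimators [14]. Robust methods were applied to sparsely permuted linear regression in [15], and locally permuted linear models are studied in [16]. Nonparametric regression with adversarial outliers is treated in [17, 18]. Combined local and global corruptions are studied in [19, 20] for mean estimation and distribution learning.

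The adversaries in [17–20] may alter the observed values, so their lower bounds do not apply here. Our adversary may only reorder the values, and the lower bounds must respect this restriction.

## 4. Tomographic Image Reconstruction from Unknown Projection Angles

We rescale the support radius to $1/2$. For $\alpha>0$, let $\mathcal H_\alpha$ be the class of real images that are supported in $\{|x|\le1/2\}$ and satisfy

$$\|g\|_\alpha^2:=\int(1+|\omega|^2)^\alpha|\mathcal Fg(\omega)|^2\,d\omega\le1 .$$

The angles are $2\pi t_i$, with $t_i$ as in Section 3.1. The noisy projections are $Z_i=R_g(\cdot,2\pi t_i)+\xi_i$. The $\xi_i$ are Gaussian white noises on $[-1/2,1/2]$, independent of each other and of the angles, with $\langle\xi_i,u\rangle\sim\mathcal N(0,\sigma^2\|u\|^2)$. Each Fourier sample of a projection then has noise variance $\sigma^2$, as in the analysis of [2]. We observe $Y_i=Z_{h(i)}$.

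**(P3)** *The ordering $h$ is good, and $(t_1,\dots,t_N,h)$ is independent of the noise. Reconstruct $g\in\mathcal H_\alpha$.*

**(P4)** *The ordering $h$ is good in mean square, and may depend arbitrarily on the image, the angles and the noise. Reconstruct $g\in\mathcal H_\alpha$.*

Problem (P3) is the setting of (2). To reduce both problems to Section 3, define

$$w_n(t)=\frac1{\sqrt\pi}\int R_g(\rho,2\pi t)\,U_{n-1}(\rho)\,d\rho,\qquad n\ge1 .$$

Let $\mathcal E_n\subset\mathcal T_n^1$ consist of the polynomials with frequencies in $\{1-n,3-n,\dots,n-1\}$.

**Lemma 3.** *The map $g\mapsto(w_n)$ is a bijection from $L^2(\mathbb D)$ onto the sequences $w_n\in\mathcal E_n$ with $\sum_n n\|w_n\|^2<\infty$, and this sum equals $\|g\|^2$. For $g\in\mathcal H_\alpha$,*

$$\sum_n n^{2\alpha+1}\|w_n\|^2\lesssim1 .$$

*Moreover, for every $K$, the vector $(\pi^{-1/2}\langle\xi_i,U_{n-1}\rangle)_{n\le K}$ has covariance at most $\sigma^2I$.*

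Our main result is the following.

**Theorem 2.** *(a) In (P3), for every $\sigma\ge0$, there is a linear estimator with*

$$\mathbb E\|\hat g-g\|^2\lesssim\Big(\frac{\sigma^2}N\Big)^{\frac{2\alpha}{2\alpha+3}}+N^{-(\alpha\wedge1)}+\delta^{2(\alpha\wedge2)}+\eta^{2(\alpha\wedge1)} .$$

*For uniform angles and $\sigma\ge\sigma_0$, the minimax risk of (P3) is at least a constant times*

$$\Big(1\wedge\frac{\sigma^2}N\Big)^{\frac{2\alpha}{2\alpha+3}}+\delta^{2\alpha}+\frac{\eta^{2(\alpha\wedge1)}}{\log^4N}.$$

*(b) In (P4), for $\sigma\ge\sigma_0$, there is an estimator with*

$$\mathbb E\|\hat g-g\|^2\lesssim r_2:=1\wedge\Big[\Big(\frac{\sigma^2}{N}+\sigma^2\delta^2\Big)^{\frac{2\alpha}{2\alpha+3}}+(\sigma\eta)^{\frac{2\alpha}{\alpha+1}}\Big].$$

*For uniform angles, the minimax risk of (P4) is $\asymp r_2$. This remains true if the error is measured up to rotation and reflection of the image. If $h$ is required to be good, the lower bound holds with $\delta/\sqrt{\log N}$ in place of $\delta$.*

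Comparing the terms of $r_2$ gives the exact tolerance to ordering errors.

**Corollary 1.** *For uniform angles and fixed $\sigma>0$, the known-angle rate $N^{-2\alpha/(2\alpha+3)}$ is attainable in (P4) if and only if*

$$\bar\delta=O(\sqrt N)\qquad\text{and}\qquad N_{\bar\delta}=O\big(N^{\frac{\alpha+2}{2\alpha+3}}\big).$$

The theorem has several further consequences.

(*i*) **Sharpness of (a).** For $\sigma\ge\sigma_0$, the term $N^{-(\alpha\wedge1)}$ is absorbed by the first term. Part (a) then determines the minimax risk within a factor $O(\log^4N)$ whenever $\alpha\le2$ or $\delta^2\le\eta$.

(*ii*) **Effect of noise.** For uniform angles and $\sigma\ge\sigma_0$, uniformly consistent reconstruction in (P4) is possible exactly when $\sigma^2/N$, $\sigma\delta$ and $\sigma\eta$ all tend to zero. In (P3), it suffices that $\sigma^2/N$, $\delta$ and $\eta$ do so.

(*iii*) **Cost of reusing the data.** Take $\alpha=1$ and fixed $\sigma$. In (P3), both $\bar\delta$ and $N_{\bar\delta}$ may be of order $N^{4/5}$ with no loss in rate. In (P4), the limits are $N^{1/2}$ and $N^{3/5}$. A user who computes the ordering can enforce independence by the standard device of Gaussian data splitting [21]. With a fresh copy $\xi_i'$ of the noise, one orders the $Z_i+\xi_i'$ and reconstructs from the $Z_i-\xi_i'$. This doubles the noise variance in each stage.

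Both estimators follow the same steps, with a cutoff $K$ specified in the proof.

1. Compute $\pi^{-1/2}\langle Y_i,U_{n-1}\rangle$ for $n\le K$. These are noisy, imperfectly ordered samples of $w_n$.
2. In (P3), estimate each $w_n$ by Lemma 1 with bandwidth $n$. In (P4), estimate $(w_1,\dots,w_K)$ jointly by Lemma 2 with bandwidth $K$.
3. Project each estimate onto $\mathcal E_n$, set the modes $n>K$ to zero, and form the image given by Lemma 3. In (P4), also project this image onto the unit ball of $L^2$.

## 5. Conclusion and Directions for Future Work

We have determined the minimax cost of noise-dependent ordering errors, up to constants, for QBL signals and for 2D UVT. We have also improved both bounds of [2] for noise-independent orderings. The upper bounds hold over the whole signal or image class, including symmetric images.

Several questions remain. For noise-independent orderings, we have not determined the optimal power of $\delta$ for QBL signals or for $\alpha>2$, and the term in $\eta$ has a logarithmic gap. Our lower bounds concern uniform angles. The estimators in parts (a) require only least squares, but we have no polynomial-time algorithm for (3) in the vector case. Finally, as in [2], the quality of the ordering is a hypothesis. The case $\delta=1$ of Theorem 2(a) shows that some hypothesis of this kind is needed for a guarantee over all of $\mathcal H_\alpha$.

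---

# Supplemental Material

## Appendix A. Proofs of the Upper Bounds for 1D Signal Reconstruction

### A.1 Preliminary facts

For $P\in\mathcal T_K^p$, Parseval's identity and the Cauchy–Schwarz inequality give

$$\|P'\|\le2\pi K\|P\|,\qquad\|P\|_\infty\le\sqrt{3K}\,\|P\|. \tag{A1}$$

Put $\Delta=\max_i|F(t_i)-i/N|$. The Dvoretzky–Kiefer–Wolfowitz inequality [22] gives $\mathbb P(\Delta>s)\le2e^{-2Ns^2}$. Together with $f\ge\zeta$, this yields

$$|x_i-x_j|\le\frac{|i-j|}{\zeta N},\qquad|t_i-x_i|\le\frac\Delta\zeta,\qquad\mathbb E\Delta^4\lesssim N^{-2}. \tag{A2}$$

For $t\in[x_{i-1},x_i]$ we have $|P(t)|^2\le2|P(x_i)|^2+\frac2{\zeta N}\int_{x_{i-1}}^{x_i}|P'|^2$. Integrating and summing gives

$$\|P\|^2\le\frac2\zeta\|P\|_N^2+2\Big(\frac{2\pi K}{\zeta N}\Big)^2\|P\|^2 .$$

Hence, for $K\le\zeta N/(4\pi)$,

$$\|P\|\le2\zeta^{-1/2}\|P\|_N. \tag{A3}$$

### A.2 Proof of Lemma 1

Equip $\mathbb R^N$ with the normalized norm $\|\cdot\|_N$. Let $\Pi$ be the orthogonal projection onto the sampled space $\mathcal T_K^1$. Then $\hat w-P$ is the image under $\Pi$ of the vector with entries

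$$[w(x_i)-P(x_i)]+\xi_{h(i)}+[w(t_{h(i)})-w(x_{h(i)})]+[w(x_{h(i)})-w(x_i)] .$$

By (A3), it suffices to bound the projections of these four terms in $\|\cdot\|_N$.

*Approximation and noise.* The first term has norm at most $\|w-P\|_\infty$. Conditionally on $h$, the second has independent centered entries. Its projection therefore has expected squared norm at most $\sigma^2(2K+1)/N$.

*Unknown locations.* The norm of the third term does not depend on $h$. Let $I_i$ be the interval between $t_i$ and $x_i$. Then

$$|w(t_i)-w(x_i)|^2\le\frac\Delta\zeta\int_{I_i}|w'|^2 .$$

A point $t\in I_i$ satisfies $|F(t)-i/N|\le\Delta$, so it lies in at most $2N\Delta+1$ of these intervals. The squared norm is thus at most $\zeta^{-1}\Delta(2\Delta+1/N)\|w'\|^2$, whose expectation is $\lesssim\|w'\|^2/N$.

*Ordering errors.* The projection of the fourth term has norm $\sup_DB(D)$, taken over $D\in\mathcal T_K^1$ with $\|D\|_N\le1$, where

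$$B(D)=\frac1N\sum_i\big(w(x_{h(i)})-w(x_i)\big)D(x_i).$$

Let $G$ be a primitive of $w'D$ on $[0,1]$. Since $h$ is a permutation, $\sum_i(G(x_{h(i)})-G(x_i))=0$. Subtracting this identity gives

$$B(D)=\frac1N\sum_i\int_{x_i}^{x_{h(i)}}w'(t)\,\big(D(x_i)-D(t)\big)\,dt .$$

For $i\notin\mathcal X$, the interval $J_i$ of integration has length at most $\delta/\zeta$. The $i$th integral is then bounded in absolute value by

$$\int_{J_i}|w'|\int_{J_i}|D'|\le\frac\delta\zeta\,\|w'\|_{L^2(J_i)}\|D'\|_{L^2(J_i)} .$$

Almost every point lies in at most $2\bar\delta$ of these intervals. By Cauchy–Schwarz, (A1) and (A3), these indices contribute at most $2\zeta^{-1}\delta^2\|w'\|\|D'\|\lesssim K\delta^2\|w'\|$.

For $i\in\mathcal X$, the integral is at most $2\|w\|_\infty\|D\|_\infty+\|w'\|\|D\|$. These indices contribute $\lesssim\eta(\sqrt K\|w\|_\infty+\|w'\|)$. Combining the four bounds proves the lemma. ∎

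### A.3 Proof of Lemma 2

We may assume

$$pK^2\le N,\qquad K^{3/2}\delta\le1, \tag{A4}$$

since otherwise the claimed bound exceeds $\sigma/\sqrt K$.

Let $\mathcal B=\{D\in\mathcal T_K^p:\|D\|_N\le1\}$. On $\mathcal B$ we have $\|D\|\lesssim1$ and $\|D\|_\infty\le C_1\sqrt K$. Put $s_0=\sigma/(C_1\sqrt K)$. For $0\le s\le s_0$ and $D\in\mathcal B$, define

$$G_j^s(v)=\psi(\xi_j+sv,v),\qquad T_0(s,D)=\frac1N\sum_jG_j^s(D(x_j)).$$

Clipping is 1-Lipschitz both in its argument and in its level. So for $|v|,|v'|\le C_1\sqrt K$,

$$|G_j^s(v)-G_j^{s'}(v')|\le|\langle\xi_j,v-v'\rangle|+3\sigma|v-v'|+\sigma|v|\,\frac{|s-s'|}{s_0}. \tag{A5}$$

**Step 1: the criterion without ordering errors.** Let $X$ be a centered Gaussian of variance at most $\sigma^2$. The mean of $X+z$ clipped to $[-\sigma,\sigma]$ vanishes at $z=0$. For $0<z<\sigma$, its derivative is

$$\mathbb P(|X+z|\le\sigma)\ge\mathbb P(-\sigma\le X\le0)\ge1/3 .$$

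Applying this with $X=\langle\xi_j,v/|v|\rangle$ and $z=s|v|$ gives

$$\mathbb ET_0(0,D)=0,\qquad\mathbb ET_0(s,D)\ge\tfrac13s\|D\|_N^2. \tag{A6}$$

By (A5) and independence, the increments of $T_0-\mathbb ET_0$ have sub-Gaussian norm at most

$$C\sigma N^{-1/2}\big(\|D-D'\|_N+|s-s'|/s_0\big).$$

The process vanishes at $D=0$. In the metric in parentheses, the index set has diameter at most $3$. Its covering number at scale $\varepsilon\le 1$ is at most $(C/\varepsilon)^{3pK+1}$. Dudley's entropy bound in its tail form [23, Thm. 8.1.6] shows that $\epsilon_1:=\sup_{s,D}|T_0-\mathbb ET_0|$ is at most $C\sigma N^{-1/2}(\sqrt{pK}+x)$ with probability at least $1-2e^{-x^2}$. Thus

$$(\mathbb E\epsilon_1^4)^{1/4}\lesssim\sigma\sqrt{pK/N}. \tag{A7}$$

**Step 2: two bounds that do not involve $h$.** Define the deterministic weights

$$\mu_j=\max\Big\{\frac{N|x_i-x_j|}{|i-j|}:\ i\ne j,\ |x_i-x_j|\le\frac1K\Big\}\le\frac1\zeta .$$

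We first claim that

$$\frac1N\sum_j\mu_j^2|V(x_j)|^2\lesssim\|V\|^2\qquad(V\in\mathcal T_K^p). \tag{A8}$$

Partition $[0,1]$ into $K$ intervals of equal length, and fix one of them, $I$. Put $y_l=N(x_l-x_{l-1})$ if $[x_{l-1},x_l]$ is contained in the closed $1/K$-neighborhood of $I$, and $y_l=0$ otherwise. For $x_j\in I$, the weight $\mu_j$ is an average of the $y_l$ over a run of indices that ends at $j$ or starts at $j+1$. The Hardy–Littlewood maximal operator is bounded on $\ell^2$, so

$$\sum_{x_j\in I}\mu_j^2\lesssim\sum_ly_l^2\le\frac{3N}{\zeta K}.$$

Also $\sup_I|V|^2\le2K\int_I|V|^2+2K^{-1}\int_I|V'|^2$. Multiplying these bounds, summing over $I$ and using (A1) proves (A8).

Our second claim is that

$$A:=\sup_{V\in\mathcal T_K^p,\ \|V\|\le1}\frac1N\sum_j\mu_j^2\langle\xi_j,V(x_j)\rangle^2\quad\text{satisfies}\quad\mathbb EA^2\lesssim\sigma^4. \tag{A9}$$

For fixed $V$, the sum has the law of $\sum_j\lambda_jX_j^2$, with independent standard Gaussians $X_j$. Here $\sum_j\lambda_j\lesssim\sigma^2$ by (A8), and $\lambda_j\le\Lambda:=3\sigma^2K/(\zeta^2N)$ by (A1). We have $\mathbb Ee^{uX_j^2}\le e^{2u}$ for $0\le u\le1/4$. Hence the sum exceeds $2\sum_j\lambda_j+4\Lambda x$ with probability at most $e^{-x}$.

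The supremum $A$ is at most four times the maximum over a $1/2$-net of the unit ball, and such a net exists with at most $5^{3pK}$ points. A union bound gives

$$\mathbb P\big(A>C\sigma^2+16\Lambda(3pK\log5+x)\big)\le e^{-x}.$$

Since $\Lambda pK\lesssim\sigma^2$ by (A4), this proves (A9).

**Step 3: the effect of the ordering.** We bound

$$\epsilon_2:=\sup_{0\le s\le s_0,\ D\in\mathcal B}|T(P-sD,D)-T_0(s,D)|$$

for each realization of the data. Write $j'=h^{-1}(j)$, $d_j=|j'-j|/N$ and $b_j=W(t_j)-P(x_{j'})$. Then

$$T(P-sD,D)=\frac1N\sum_j\psi\big(b_j+\xi_j+sD(x_{j'}),\,D(x_{j'})\big).$$

Call $j$ *regular* if $j'\notin\mathcal X$ and $|x_{j'}-x_j|\le1/K$. By (A2) and the mean-square condition, at most $N(\eta+K^2\delta^2/\zeta^2)$ indices are not regular. Each contributes at most $2C_1\sigma\sqrt K/N$ to $\epsilon_2$. By (A4), their total contribution is $\lesssim\sigma(\sqrt K\eta+K\delta)$.

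Next, delete $b_j$ from the regular terms. By Cauchy–Schwarz and (A2), this changes the sum by at most

$$\Big(\frac1N\sum_{j\text{ regular}}|b_j|^2\Big)^{1/2}\le\|W'\|_\infty\frac{\Delta+\delta}\zeta+\|W-P\|_\infty .$$

By (A5), the remaining difference is at most

$$\frac1N\sum_{j\text{ regular}}\Big(|\langle\xi_j,D(x_{j'})-D(x_j)\rangle|+3\sigma|D(x_{j'})-D(x_j)|\Big).$$

Expand $D$ in its Taylor series at $x_j$. For regular $j$ and $m\ge1$, we have $|x_{j'}-x_j|^m\le\mu_jd_jK^{1-m}$. Also $N^{-1}\sum_{j\text{ regular}}d_j^2\le\delta^2$. By Cauchy–Schwarz, (A8) and the definition of $A$, the last display is at most

$$\delta\,(\sqrt A+C\sigma)\sum_{m\ge1}\frac{K^{1-m}}{m!}\|D^{(m)}\|\lesssim K\delta\,(\sqrt A+\sigma),$$

where the final step uses (A1). With (A2) and (A9), we conclude that $(\mathbb E\epsilon_2^4)^{1/4}$ obeys the bound stated in the lemma.

**Step 4: conclusion.** Put $\epsilon=\epsilon_1+\epsilon_2$. By (A6), $\sup_{D\in\mathcal B}T(P,D)\le\epsilon$. Therefore $\sup_{D\in\mathcal B}T(\hat W,D)\le\epsilon+\sigma/N$.

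Write $\hat W=P-\hat sD$ with $\|D\|_N=1$ and $\hat s\ge0$. The function $s\mapsto T(P-sD,D)$ is nondecreasing, so (A6) gives

$$\tfrac13(\hat s\wedge s_0)-\epsilon\le T(\hat W,D)\le\epsilon+\sigma/N .$$

The lemma now follows from (A3), (A7) and Step 3. ∎

### A.4 Proof of the upper bounds in Theorem 1

For $g\in\mathcal Q$ we have $|a_k|\lesssim e^{-\gamma|k|}$ for all $k$, so $\|g'\|_\infty\lesssim1$. Given $\tau>0$, take $K=\lceil L(\tau)/\gamma\rceil$, and let $P$ be the Fourier partial sum of degree $K$. Then $\|g-P\|_\infty\lesssim\tau$.

In both parts below, $K\lesssim\log N$. The condition $K\le\zeta N/(4\pi)$ can thus fail only for bounded $N$, and then $\hat g=0$ suffices.

(a) Take $\tau=\max(N^{-1/2},\delta^2,\eta)$. Then $K\lesssim\min(\log N,L(\delta),L(\eta))$, and Lemma 1 gives the claim.

(b) Take $\tau=\sigma\max(N^{-1/2},\delta,\eta)$. If $\tau\ge1$, use $\hat g=0$. Otherwise, let $\epsilon$ be the right side of Lemma 2 with $p=1$ and $W=g$. It satisfies $\epsilon^2\lesssim r_1$ and $\epsilon\lesssim K\tau$.

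Let $\hat g$ be $\hat W$ truncated to $[-1,1]$. The event $\|\hat W-P\|\le\sigma/\sqrt K$ contributes $\lesssim\epsilon^2$ to the risk. By Markov's inequality, its complement has probability

$$\lesssim K^2\epsilon^4\lesssim K^4\tau^2\epsilon^2\lesssim\epsilon^2 .$$

The loss never exceeds $4$, so the claim follows. ∎

## Appendix B. Signals that Cannot be Distinguished

In this appendix, the locations are uniform and the noise is $\mathcal N(0,\sigma^2)$ with $\sigma\ge\sigma_0$. Two signals are **confusable** if admissible orderings can be chosen for them so that the two laws of $(Y_i)$ have total variation (TV) distance at most $1/2$. We use three standard facts [24, Ch. 2].

- *Le Cam's bound.* A confusable pair at distance $r$ forces a minimax risk of at least $r^2/16$.
- *Fano's bound.* Suppose $M\ge8$ hypotheses have mutual distances at least $r$ and mutual Kullback–Leibler divergences at most $\frac18\log M$. Then the minimax risk is $\gtrsim r^2$.
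- *Gaussian shifts.* The TV distance between $\mathcal N(\mathbf m,\sigma^2I)$ and $\mathcal N(\mathbf m',\sigma^2I)$ is at most $|\mathbf m-\mathbf m'|/(2\sigma)$.

The first two hold for any pseudometric. Whenever a permutation constructed below is inadmissible, we replace it by the identity. This changes the law of the data, in TV distance, by at most the probability of that event.

For a trigonometric polynomial $b$, the **pair generated by $b$** is

$$w(t)=b(2t),\qquad\tilde w(t)=b(4t).$$

These signals have the same distribution of values. Every shift or reflection of $\tilde w$ contains only frequencies divisible by $4$. Its distance from $w$ is therefore at least $\|b_{\rm odd}\|$, where $b_{\rm odd}$ is the odd-frequency part of $b$. If $b$ is a cosine, the distance is $\sqrt2\|b\|$ by orthogonality.

We will use the Fejér kernel $\Phi_n\ge0$, whose Fourier coefficients are $(1-|k|/(n+1))_+$. It has mean $1$ and maximum $n+1$. Both it and its odd-frequency part have norm $\asymp\sqrt n$.

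### B.1 Noise-dependent orderings

**Lemma 4.** *There is an absolute constant $c_0>0$ such that the pair generated by $b$ is confusable in (P2) in each of the following cases.*

*(i) $b(t)=a\cos2\pi nt$, with $0<a\le c_0\sigma(1\wedge n\delta)$.*

*(ii) $b(t)=a\cos2\pi nt$, with $0<a\le c_0\sigma(1\wedge n\delta/\sqrt{\log N})$ and $\bar\delta\ge4\log N$.*

*(iii) $b\ge0$ and $\int_0^1b\le\sigma\eta/16$.*

*In cases (ii) and (iii), the orderings can be chosen to be good.*

**Proof.** (i) The marginal law of a single noisy sample $Z$ is the same under $w$ and $\tilde w$. Given $Z=z$, the density of its location under $w$ is proportional to

$$\exp\big(zw(t)/\sigma^2-w(t)^2/(2\sigma^2)\big).$$

This density has period $1/(2n)$ and lies in $[e^{-\beta},e^{\beta}]$, where $\beta=(2a|z|+a^2)/\sigma^2$. Its distribution function $H_z$ agrees with the identity at multiples of $1/(2n)$. Consequently

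$$|H_z(t)-t|\le\frac{1\wedge(e^\beta-1)}{2n}\le\frac\beta n .$$

The same holds for the corresponding function $\tilde H_z$ under $\tilde w$.

Draw $Z$ and an independent uniform variable $U$. Put $v=H_Z^{-1}(U)$ and $\tilde v=\tilde H_Z^{-1}(U)$. Then $(v,Z)$ is a sample from the model for $w$, and $(\tilde v,Z)$ is a sample from the model for $\tilde w$. Write $Z=w(v)+\sigma X$, with $X$ standard Gaussian. Since $a\le\sigma$,

$$|v-\tilde v|\le\frac{2\beta}n\le\frac{6a(1+|X|)}{\sigma n}. \tag{B1}$$

Thus $s:=(\mathbb E|v-\tilde v|^2)^{1/2}\le12c_0\delta$.

Take $N$ independent triples $(v_i,\tilde v_i,Z_i)$, and list the $Z_i$ by increasing $\tilde v_i$. This list is a correctly ordered sample from $\tilde w$. It is also a permuted sample from $w$. The displacement of the $i$th sample is $\sum_{j\ne i}\chi_{ij}$, where

$$\chi_{ij}=\mathbf 1\{v_j<v_i\}-\mathbf 1\{\tilde v_j<\tilde v_i\}.$$

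Given the $i$th triple, the $\chi_{ij}$ are independent with mean $v_i-\tilde v_i$. Moreover, $\chi_{ij}\neq0$ requires

$$|v_i-v_j|\le2\max(|v_i-\tilde v_i|,|v_j-\tilde v_j|), \tag{B2}$$

and this event has probability at most $8s$. The expected squared displacement is therefore at most $N^2s^2+8Ns$. Since $\bar\delta\ge1$, this is at most $\bar\delta^2/4$ for small $c_0$. By Markov's inequality, the permutation is good in mean square with probability at least $3/4$.

(ii) Use the same coupling. By (B1) and the Gaussian tail bound, for small $c_0$ we have $\max_i|v_i-\tilde v_i|\le\delta/20$ with probability at least $3/4$. On this event, (B2) bounds the $i$th displacement by the number of $j\neq i$ with $|v_j-v_i|\le\delta/10$.

Given $v_i$, this number is binomial with mean at most $\bar\delta/5$. By the Chernoff bound, the probability that any of these $N$ numbers exceeds $\bar\delta$ is at most $N(e/5)^{\bar\delta}\le1/4$.

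(iii) Draw independent uniform $\tilde v_i$, and put $v_i=2\tilde v_i\bmod1$. The $v_i$ are uniform, and $w(v_i)=\tilde w(\tilde v_i)$. Let $\mathbf m$ and $\tilde{\mathbf m}$ be the vectors of noiseless values, sorted by $v_i$ and by $\tilde v_i$ respectively. They are permutations of each other.

Condition on the locations. Every permutation is a product of two involutions, because a cyclic shift is a product of two reflections. It therefore suffices to realize one involution at a time, which we do by the classical reflection coupling of Gaussians [25].

Consider a transposition $(i\ j)$ of the involution. Let $p$ and $q$ be the densities of the Gaussian pairs with means $(m_i,m_j)$ and $(m_j,m_i)$. Keep the observed pair $z$ in place with probability $1\wedge q(z)/p(z)$, and otherwise exchange its two entries. Exchanging coordinates interchanges $p$ and $q$. Hence the output has density

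$$(p\wedge q)+(q-p)_+=q .$$

The probability of an exchange is $\mathrm{TV}(p,q)\le(m_i+m_j)/\sigma$.

Treat the transpositions independently, and then repeat the procedure for the second involution. This converts $\mathcal N(\mathbf m,\sigma^2I)$ exactly into $\mathcal N(\tilde{\mathbf m},\sigma^2I)$. The expected number of moved samples is at most

$$\frac4\sigma\,\mathbb E\sum_im_i=\frac{4N}\sigma\int_0^1b\le\frac{N_{\bar\delta}}4 .$$

Markov's inequality completes the proof. ∎

### B.2 Proof of the lower bound in Theorem 1(b)

Let $\tau>0$ be one of $\sigma/\sqrt N$, $\sigma\delta$ and $\sigma\eta$. Put $\tau_1=\tau\wedge1$ and $n=\lceil L(\tau)/(4\gamma+1)\rceil$. Then $n\asymp L(\tau)$ and $\tau_1ne^{4\gamma n}\lesssim1$. So for small $c$, the class $\mathcal Q$ contains every polynomial of degree at most $4n$ with supremum norm at most $2c\tau_1n$.

- For $\tau=\sigma\delta$, apply Lemma 4(i) with $a=c\tau_1n$. The risk is $\gtrsim\tau_1^2n^2$.
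- For $\tau=\sigma\eta$, apply Lemma 4(iii) with $b=c\tau_1\Phi_n$. The risk is $\gtrsim\tau_1^2n$.
- For $\tau=\sigma/\sqrt N$, let $h$ be the identity and reveal the locations. By a volume comparison, the ball of radius $r=c\tau_1\sqrt n$ in $\mathcal T_n^1$ contains $2^{2n+1}$ points at mutual distance at least $r/2$. Their divergences are at most $2Nr^2/\sigma^2\le2c^2n$. By Fano's bound, the risk is $\gtrsim\tau_1^2n$.

The largest of these three bounds is $\gtrsim r_1$. ∎

### B.3 Noise-independent orderings

**Lemma 5.** *There are constants $a_0,N_0>0$ such that, for $0<a\le a_0$ and $N\ge N_0$, the following pairs are confusable in (P1). In (ii) and (iii), we assume $\eta>0$.*

*(i) The pair generated by $a\cos2\pi nt$, provided that $\bar\delta\ge4\log N$ and $n\ge10/\delta$.*

*(ii) The pair generated by*

$$b(t)=a\Big(\frac{\sin\pi qt}{q\sin\pi t}\Big)^{2\ell},\qquad q=\lceil16/\eta\rceil,\quad\ell=\lceil\log N\rceil .$$

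*This $b$ has degree at most $q\ell$ and satisfies $\|b_{\rm odd}\|\ge\|b\|/2$.*

*(iii) The signals $w(t)=a\cos4\pi t$ and $\tilde w(t)=a\cos(4\pi t+\phi_*)$, for some $\phi_*\asymp\eta/\log^2N$.*

**Proof.** (i) Divide $[0,1)$ into cells of length $1/(2n)\le\delta/20$. Given a uniform $\tilde v$, let $v$ be the point of the same cell with $2nv\equiv4n\tilde v\pmod1$. Then $v$ is uniform and $w(v)=\tilde w(\tilde v)$. List the samples by increasing $\tilde v_i$. This ordering does not involve the noise. It is good with probability at least $3/4$, by the counting argument in Lemma 4(ii).

(ii) We have $0\le b(t)\le a4^{-\ell}\le a/N$ whenever $\operatorname{dist}(t,\mathbb Z)\ge1/q$. Construct $\mathbf m$ and $\tilde{\mathbf m}$ as in Lemma 4(iii). The expected number of entries larger than $a/N$ is at most $2N/q\le N_{\bar\delta}/8$.

Move these entries to their positions in $\tilde{\mathbf m}$, using a permutation that moves at most twice as many indices. This permutation is good with probability at least $3/4$. The remaining entries differ from those of $\tilde{\mathbf m}$ by at most $a/N$ each, which costs at most $a/(2\sigma\sqrt N)\le1/4$ in TV distance.

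At every $t$, one of $b(t)$ and $b(t+\frac12)$ is at most $a/N$. Also $a\le\sqrt{3q\ell}\,\|b\|$ by (A1), and $q\le16N$. Hence, for large $N$,

$$\langle b,b(\cdot+\tfrac12)\rangle\le\frac{2a}N\|b\|\le\frac12\|b\|^2 .$$

Since $2b_{\rm odd}=b-b(\cdot+\frac12)$, it follows that $\|b_{\rm odd}\|\ge\|b\|/2$.

(iii) We use moment matching for Gaussian mixtures, as in [26]. Put

$$q=\lceil2\log N\rceil,\quad M=2q+1,\quad N'=M\lfloor N/M\rfloor,\quad\lambda=\eta/16,\quad\phi_*=\lambda/M^2 .$$

*Reduction to a grid.* Replace the mean of the $i$th sample by $w(i/N')$, respectively $\tilde w(i/N')$, for $i\le N'$. For $i>N'$, replace it by $a$ in both models. By (A2), the expected squared change in either mean vector is

$$\lesssim a^2(1+M^2/N+M\phi_*^2)\lesssim a^2 .$$

For small $a_0$, this costs at most $1/20$ in TV distance in each model. The permutations below are independent of both the locations and the noise, so they do not increase this cost.

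*The permutations.* Split the first $N'$ indices into the groups $\{i+jN'/M:0\le j<M\}$, for $1\le i\le N'/M$. The mean vector of a group is

$$\mathbf v(\phi)=\big(a\cos(\phi+4\pi i/N'+4\pi j/M)\big)_{0\le j<M},$$

with $\phi=0$ under $w$ and $\phi=\phi_*$ under $\tilde w$. Since $M$ is odd, a cyclic shift of the group can add any of the values $\phi_l=2\pi l/M$, $0\le l<M$, to $\phi$.

Let $\Lambda_l(\phi)=M^{-1}\sum_{|k|\le q}\cos k(\phi-\phi_l)$ be the interpolation basis for these nodes. Independently in each group, add $\phi_l$ with probability

$$p_l=(1-\lambda)\Lambda_l(\phi_*)+\frac\lambda M\ \ \text{under }w,\qquad\tilde p_l=(1-\lambda)\mathbf 1\{l=0\}+\frac\lambda M\ \ \text{under }\tilde w .$$

We have $\sum_l\Lambda_l=1$ and $|\Lambda_l(\phi_*)-\mathbf 1\{l=0\}|\le q\phi_*\le\lambda/M$. So both are probability vectors, with $p_0,\tilde p_0\ge1-\lambda$. By Markov's inequality, each of the two permutations is good with probability at least $15/16$.

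*Closeness of the laws.* Let $P(\phi)$ be a trigonometric polynomial of degree at most $q$, with mean value $\bar P$. Its expectation at the resulting random phase is $(1-\lambda)P(\phi_*)+\lambda\bar P$ in both models.

Expand the likelihood ratio of $\mathcal N(\mathbf v,\sigma^2I)$ to $\mathcal N(0,\sigma^2I)$ in Hermite polynomials. The components are orthogonal. The $k$th is a polynomial of degree $k$ in $\mathbf v$, with squared norm $(|\mathbf v|^2/\sigma^2)^k/k!$. The components with $k\le q$ therefore agree in the two mixtures. Since $|\mathbf v|^2\le a^2M$, the TV distance for one group is at most

$$\Big(\sum_{k>q}\frac{(a^2M/\sigma^2)^k}{k!}\Big)^{1/2}\le\Big(\sum_{k>q}\Big(\frac{2ea^2}{\sigma^2}\Big)^k\Big)^{1/2}\le e^{-q}\le N^{-2}$$

for small $a_0$. The total TV distance is at most $\frac2{20}+\frac2{16}+\frac1N\le\frac12$. ∎

## Appendix C. Proofs of Results for 2D Image Reconstruction

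### C.1 Proof of Lemma 3

Write $\iota=\sqrt{-1}$. We have $w_n(t)=\pi^{-1/2}\int_{\mathbb D}g(x)U_{n-1}(x\cdot e_{2\pi t})\,dx$, so $w_n\in\mathcal E_n$. Its $k$th Fourier coefficient is $\langle g,\varphi_{nk}\rangle$, where

$$\varphi_{nk}(x)=\pi^{-1/2}\int_0^1U_{n-1}(x\cdot e_{2\pi t})\,e^{2\pi\iota kt}\,dt,\qquad k=1-n,3-n,\dots,n-1 .$$

Recall that $U_{n-1}(\cos\theta)=\sum_ke^{\iota k\theta}$, over the same values of $k$. By (F1), the $\varphi_{nk}$ are orthogonal, with squared norm $1/n$. By a dimension count, for fixed $n$ they span the space $\mathcal V_n$ of orthogonal polynomials of degree $n-1$ on $\mathbb D$. Polynomials are dense in $L^2(\mathbb D)$, so the first assertion follows.

Consider the operator $\mathcal Ag=g-\nabla\cdot((I-xx^{\mathsf T})\nabla g)$. It is symmetric on $C^\infty(\overline{\mathbb D})$, because $(I-xx^{\mathsf T})x=0$ on the boundary. It maps a homogeneous polynomial of degree $n-1$ to $n^2$ times itself, plus terms of lower degree. Hence $\mathcal A=n^2$ on $\mathcal V_n$. For integers $l\ge0$ and Schwartz functions $g$ on $\mathbb R^2$, restricted to $\mathbb D$, we obtain

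$$\sum_nn^{4l+1}\|w_n\|^2=\|\mathcal A^lg\|_{L^2(\mathbb D)}^2\le C_l\|g\|_{2l}^2 .$$

Density and interpolation between weighted $L^2$ spaces extend the bound $\sum_n n^{2\alpha+1}\|w_n\|^2\lesssim\|g\|_\alpha^2$ to every real $\alpha\ge0$.

Finally, the $U_n$ are orthogonal for the weight $\sqrt{1-\rho^2}$, with squared norm $\pi/2$. This weight is at least $\sqrt3/2$ on $[-\frac12,\frac12]$. Thus

$$\frac{\sigma^2}\pi\int_{-1/2}^{1/2}\Big(\sum_nc_nU_{n-1}\Big)^2d\rho\le\frac{\sigma^2}{\sqrt3}\sum_nc_n^2 ,$$

which gives the covariance bound. ∎

### C.2 Proof of the upper bounds in Theorem 2

In each part we take $K=\lfloor\kappa\rfloor$, with $\kappa$ specified below. If $\kappa<1$ or $K>\zeta N/(4\pi)$, the claimed bound is $\gtrsim1$ and $\hat g=0$ suffices. Otherwise we use the procedure at the end of Section 4. Its projections do not increase the error, so Lemma 3 gives

$$\|\hat g-g\|^2\le\sum_{n\le K}n\|\hat w_n-w_n\|^2+CK^{-2\alpha}. \tag{C1}$$

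(a) Take $\kappa=\min\{(N/\sigma^2)^{1/(2\alpha+3)},\sqrt N,1/\delta,1/\eta\}$. Lemma 1, with bandwidth $n$ and $P=w_n$, together with (A1), gives

$$\mathbb E\|\hat w_n-w_n\|^2\lesssim\frac{\sigma^2n}N+\|w_n\|^2\Big(\frac{n^2}N+n^4\delta^4+n^2\eta^2\Big).$$

For $n\le K$, the numbers $n/\sqrt N$, $n\delta$ and $n\eta$ are at most $1$. The factor in parentheses is thus at most

$$n^{2\alpha}\big(N^{-(\alpha\wedge1)}+\delta^{2(\alpha\wedge2)}+\eta^{2(\alpha\wedge1)}\big).$$

Insert this in (C1), and use $\sum_nn^{2\alpha+1}\|w_n\|^2\lesssim1$. The remaining terms, $\sigma^2K^3/N+K^{-2\alpha}$, also obey the claimed bound by the choice of $\kappa$.

(b) Take

$$\kappa=\min\big\{(N/\sigma^2)^{\frac1{2\alpha+3}},\ (\sigma\delta)^{-\frac2{2\alpha+3}},\ (\sigma\eta)^{-\frac1{\alpha+1}}\big\},$$

so that $r_2\asymp1\wedge\kappa^{-2\alpha}$. Apply Lemma 2 with $p=K$ and $W=P=(w_1,\dots,w_K)$. By (A1) and Lemma 3,

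$$\|W'\|_\infty^2\lesssim\sum_{n\le K}n^3\|w_n\|^2\le K^2 .$$

The final projection ensures that $\|\hat g-g\|^2\le4\lesssim\sigma^2$. Combining this with (C1) gives

$$\mathbb E\|\hat g-g\|^2\lesssim K\,\mathbb E\Big[\|\hat W-W\|\wedge\frac\sigma{\sqrt K}\Big]^2+K^{-2\alpha}\lesssim\sigma^2\Big(\frac{K^3}N+K^3\delta^2+K^2\eta^2\Big)+K^{-2\alpha}\lesssim\kappa^{-2\alpha}.\qquad∎$$

### C.3 From signals to images

**Lemma 6.** *For each $n\ge1$ there is a space $\mathcal U_n\subset C_c^\infty(-\frac12,\frac12)$, of dimension at least $n$, with the following property. Let $\mathcal S_n$ be the span of the products $u(\rho)w(t)$, where $u\in\mathcal U_n$ and $w\in\mathcal T_{4n}^1$ has only even frequencies. Every $S\in\mathcal S_n$ equals $R_g(\rho,2\pi t)$ for a smooth $g$ supported in $\{|x|\le\frac12\}$, and*

$$\|g\|\asymp n^{1/2}\|S\|,\qquad\|g\|_\alpha\lesssim n^{\alpha+1/2}\|S\|.$$

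**Proof.** Fix a nonzero real $\varphi\in C_c^\infty(0,1)$. Let $\mathcal U_n$ consist of the functions

$$u(\rho)=\sum_{l=0}^{3n-1}c_l\,\varphi(6n|\rho|-l)$$

whose moments of order less than $4n$ vanish. Odd moments vanish automatically. There are thus $2n$ conditions, and $\dim\mathcal U_n\ge n$.

For $S\in\mathcal S_n$, the $k$th moment in $\rho$ vanishes unless $k$ is even and $k\ge4n$. In that case it has only even angular frequencies of size at most $k$, so it is a homogeneous polynomial of degree $k$ in $e_{2\pi t}$. Also $S(-\rho,t+\frac12)=S(\rho,t)$. Fact (F2) therefore provides $g$.

For nonzero $u\in\mathcal U_n$, put

$$m(s)=\|u\|^{-2}\int|\nu/n|^s|\mathcal Fu(\nu)|^2\,d\nu .$$

The translates of $\varphi$ have disjoint supports. By Plancherel's theorem, for each even integer $s\ge0$, $m(s)$ is thus a positive constant independent of $n$ and $u$. Hölder's inequality gives $m(s)\lesssim1$ for every fixed $s\ge0$. It also gives $m(2)\le m(1)^{2/3}m(4)^{1/3}$, so $m(1)\gtrsim1$.

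By the slice theorem,

$$\|g\|_\beta^2=\pi\int_0^1\!\!\int_{\mathbb R}(1+\nu^2)^\beta|\nu|\,|\mathcal F[S(\cdot,t)](\nu)|^2\,d\nu\,dt .$$

Since $S(\cdot,t)\in\mathcal U_n$ for every $t$, the choices $\beta=0$ and $\beta=\alpha$ prove the two estimates. ∎

### C.4 Proof of the lower bounds in Theorem 2

By Lemma 6, for small $c$ every $S\in\mathcal S_n$ with $\|S\|\le cn^{-\alpha-1/2}$ comes from an image in $\mathcal H_\alpha$. Rotations and reflections of the image act by $S(\rho,t)\mapsto S(\rho,s\pm t)$, and they preserve $\mathcal S_n$.

**The sampling term.** Let $h$ be the identity and reveal the angles. For a large constant $n_0$, put

$$n=\max\{n_0,\lceil(N/\sigma^2)^{1/(2\alpha+3)}\rceil\},\qquad r=cn^{-\alpha-1/2}.$$

Since $\dim\mathcal S_n\ge4n^2$, the ball of radius $r$ in $\mathcal S_n$ contains $2^{4n^2}$ points at mutual distance at least $r/2$.

By (A1), the orbit of any of these points under rotations and reflections is covered by $Cn$ balls of radius $r/10$. So at most $Cn$ of the points lie within $r/10$ of that orbit. A greedy selection leaves at least $2^{4n^2}/(Cn)\ge e^{n^2}$ points whose orbits are $r/10$ apart.

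Their divergences are at most $2Nr^2/\sigma^2\le2c^2n^2$. Fano's bound and Lemma 6 give a risk of at least a constant times

$$nr^2\asymp\big(1\wedge\sigma^2/N\big)^{2\alpha/(2\alpha+3)},$$

in both (P3) and (P4), even up to rotation and reflection.

This bound proves all the claims when $N$ is bounded. It also dominates the terms in $\delta$ when $\bar\delta<4\log N$. We may therefore assume that $N$ is large and, when treating those terms, that $\bar\delta\ge4\log N$.

**Transfer of confusable pairs.** Let $w,\tilde w\in\mathcal T^1_{4n}$ be confusable signals with only even frequencies. Fix a unit vector $u\in\mathcal U_n$, and consider the images whose Radon transforms are $u(\rho)w(t)$ and $u(\rho)\tilde w(t)$.

The components of the projections along $u$ follow the scalar model of Appendix B. The components orthogonal to $u$ are independent, identically distributed noises. They are independent of the scalar data and have the same law for both images. Reordering them by the scalar rule preserves these properties. The two images are therefore confusable.

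Suppose in addition that $\|w\|=\|\tilde w\|$ is a small constant multiple of $n^{-\alpha-1/2}$, and that the distance between the signals is $\gtrsim\|w\|$. Lemma 6 and Le Cam's bound then give

$$\text{minimax risk}\ \gtrsim\ n^{-2\alpha}. \tag{C2}$$

For the pairs generated by the polynomials $b$ used below, the separation survives shifts and reflections, as noted at the start of Appendix B. For those pairs, (C2) also holds up to rotation and reflection of the image.

**Part (b).** For the term in $\delta$, take

$$n=\lceil(\sigma\delta)^{-2/(2\alpha+3)}\rceil,\qquad b(t)=cn^{-\alpha-1/2}\cos2\pi nt .$$

Then $n^{-\alpha-1/2}\le\sigma n\delta$. Since $\sigma\ge\sigma_0$, Lemma 4(i) applies for small $c$. By (C2), the risk is $\gtrsim1\wedge(\sigma\delta)^{4\alpha/(2\alpha+3)}$. For good orderings, replace $\delta$ by $\delta/\sqrt{\log N}$ and use Lemma 4(ii).

For the term in $\eta$, with $\eta>0$, take

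$$n=\lceil(\sigma\eta)^{-1/(\alpha+1)}\rceil,\qquad b=cn^{-\alpha-1}\Phi_n .$$

Then $\int b\le c\sigma\eta$ and $\|b\|\asymp\|b_{\rm odd}\|\asymp cn^{-\alpha-1/2}$. By Lemma 4(iii) and (C2), the risk is $\gtrsim1\wedge(\sigma\eta)^{2\alpha/(\alpha+1)}$. Together with the sampling term, these bounds give $r_2$.

**Part (a).** Apply Lemma 5(i) with $n=\lceil10/\delta\rceil$ and $a=cn^{-\alpha-1/2}$. By (C2), the risk is $\gtrsim\delta^{2\alpha}$.

Now let $\eta>0$. If $\alpha\le1$, apply Lemma 5(ii) with $n=q\ell\asymp\eta^{-1}\log N$. Choose $a$ so that $\|b\|=cn^{-\alpha-1/2}$. By (A1), $a\le\sqrt3\,c\le a_0$ for small $c$. By (C2), the risk is

$$\gtrsim(\eta/\log N)^{2\alpha}\ge\eta^{2\alpha}/\log^4N .$$

If $\alpha>1$, transfer the pair of Lemma 5(iii), with $n=1$ and a small constant $a$. The two images belong to $\mathcal H_\alpha$ and are at distance $\asymp\phi_*$. The risk is therefore $\gtrsim\eta^2/\log^4N$. These two images are rotations of each other, so this last bound concerns the loss $\|\hat g-g\|^2$ only. This completes the proof of Theorem 2. ∎
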